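# Lower bounds on the time-averaged number variance of harmonically trapped fermions, and eigenstates quieter than the GUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ noninteracting spinless fermions in a one-dimensional harmonic trap. We ask whether an excitation energy $E$, in trap quanta, can bring the number variance, averaged over a trap period, below its ground-state (GUE) value. For the index, the number of fermions at $x>0$, we find the minimum over all states up to a bounded error. It has three regimes: (i) $\frac{1}{2\pi^2}\ln N$ for $E\le N$, (ii) $\frac1{2\pi^2}\ln(N^2/E)$ for $N\le E\le N^2$, and (iii) $O(1)$ beyond. Exact eigenstates attain it to the same accuracy. Among eigenstates the onset is abrupt: for large $N$, those with $N-E\to\infty$ gain at most $o(1)$, while one with $E=N$ gains a fixed positive amount. For a centered box covering a fixed fraction of the ground-state cloud, we prove that the GUE value is minimal up to $o(1)$ when $E=o(N^{4/3})$. At every energy, the time-averaged variance in this box is at least $\frac{3}{2\pi^2}\ln[N^2/(N^{4/3}+E)]-O(1)$. We do not know whether the exponent $4/3$ is optimal.

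---

Counting the atoms in one part of a trap is a direct way to probe a quantum gas. In the ground state of $N$ spinless fermions in a one-dimensional harmonic trap, the positions are distributed as the eigenvalues of the Gaussian Unitary Ensemble (GUE), and such counts fluctuate very little. Marino, Majumdar, Schehr and Vivo [1] found that the variance $V_N(L)$ in a centered box is logarithmic in $N$ in the bulk, and drops off when the box reaches the edge of the cloud. The variance of the index, the number of particles to the right of the center, is also logarithmic [2].

These formulas have since been refined by their constant terms and extended to other traps and to general Dyson index [3–6]. Away from the ground state, variances have been computed for particular families, such as thermal states [7] and excited Slater determinants [8,9]. This leaves open whether some state can keep its fluctuations below the GUE value as time goes on. In this Letter we prove lower bounds on the time-averaged variance that hold for every state, and we construct exact eigenstates that beat the GUE. For the index, the bounds and the examples match at all energies. We are not aware of earlier results of either kind for this quantity.

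We set $\hbar=m=\omega=1$. Let $\varphi_n$ be the Hermite functions, with energies $n+\frac12$ and annihilation operators $c_n$. The ground state $\Psi_0$ fills the levels $n<N$. Any $N$-fermion state, pure or mixed, has occupation numbers $\nu_n=\langle c_n^\dagger c_n\rangle$ and excitation energy $E=\langle H\rangle-N^2/2$.

We study observables $X=\sum_i f(x_i)$ with $f$ real and bounded. The index $\hat N_+$ corresponds to $f=\mathbf 1_{x>0}$. The box count $\hat N_L$ corresponds to $f=\mathbf 1_{[-\ell,\ell]}$, where $\ell=L\sqrt N$ and $0<L<\sqrt2$ is fixed, as in the bulk regime of [1]. Their ground-state variances are $V_N^+=\frac1{2\pi^2}\ln N+O(1)$ and $V_N(L)=\frac1{\pi^2}\ln N+O(1)$. The motion has period $2\pi$, and we define
$$\overline V=\frac1{2\pi}\int_0^{2\pi}\operatorname{Var}X(t)\,dt. \tag{1}$$
In a stationary state this is the ordinary variance. Below, $N$ is large, and $C,c$ denote positive constants that may change from line to line. All constants are absolute for the index and depend only on $L$ for the box.

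Our first result bounds every state in terms of GUE variances. Let $V_n$ be the variance of $X$ in the ground state of $n$ fermions, with $f$ held fixed. Then
$$\overline V\ \ge\ \sum_{n\ge0}\nu_n\,(V_{n+1}-V_n). \tag{2}$$

Second, for the index, let $\mathcal V_N^+(E)$ be the infimum of $\overline V$ over all states of excitation energy at most $E$. Uniformly in $E$,
$$\mathcal V_N^+(E)=O(1)+\frac1{2\pi^2}\times\begin{cases}\ln N, & 0\le E\le N,\\ \ln(N^2/E), & N\le E\le N^2,\\ 0, & E\ge N^2.\end{cases} \tag{3}$$
The same formula holds if only eigenstates are allowed.

Third, among eigenstates the transition takes place at the Fermi energy. For $r\ge2$, every eigenstate with $E\le N-r$ satisfies
$$\operatorname{Var}\hat N_+\ \ge\ V_N^+-C\Big(\frac{\ln r}{r}+\frac{\ln N}{\sqrt N}\Big), \tag{4}$$
whereas some eigenstate with $E=N$ satisfies
$$\operatorname{Var}\hat N_+\ \le\ V_N^+-c. \tag{5}$$

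Fourth, for the box, every state obeys the two bounds
$$\overline V\ \ge\ V_N(L)-C\Big(\frac{E}{N^{4/3}}+\frac{\sqrt E\,\ln N}{N}\Big), \tag{6}$$
$$\overline V\ \ge\ \frac{3}{2\pi^2}\ln\frac{N^2}{N^{4/3}+E}-C. \tag{7}$$
Thus $V_N(L)$ is still optimal at energies such as $N^{5/4}$, where the index variance can already be lowered at leading order. Some restriction on the energy is necessary. We give nonstationary states with $\overline V\le CN\ln N/\sqrt E+o(1)$, and an eigenstate with $E\le2N^{8/3}$ and bounded variance in the box.

The drop-off found in [1] explains the form of (7). At fixed $\ell$, the sequence $V_n$ rises from zero across about $N^{1/3}$ levels near $n=\ell^2/2$. Emptying $sN^{1/3}$ levels there costs an energy of order $sN^{4/3}$. It lowers the right side of (2) by roughly the edge scaling function of [1], which grows as $\frac3{2\pi^2}\ln s$. The proofs do not rely on this picture.

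We begin with (2). It rests on a standard principle of quantum noise [10]: at each frequency, the symmetrized noise is at least the commutator. Put $f_{nj}=\int f\varphi_n\varphi_j$, equal to zero if an index is negative. Then $X(t)=\sum_kX_ke^{-ikt}$, where
$$X_k=\sum_nf_{n,n+k}\,c_n^\dagger c_{n+k}=X_{-k}^\dagger.$$
With $Y_k=X_k-\langle X_k\rangle$, Parseval's identity gives
$$\overline V=\langle Y_0^2\rangle+\sum_{k\ge1}\langle Y_kY_k^\dagger+Y_k^\dagger Y_k\rangle.$$
The $k$th term is nonnegative, and it is also at least
$$\langle[X_k,X_k^\dagger]\rangle=\sum_n\nu_n\,g_k(n),\qquad g_k(n)=f_{n,n+k}^2-f_{n-k,n}^2. \tag{8}$$
All sums converge absolutely, because $\sum_jf_{nj}^2\le\|f\|_\infty^2$. Since $V_n=\sum_{i<n\le j}f_{ij}^2$, we have $\sum_{k\ge1}g_k(n)=V_{n+1}-V_n$. This proves (2).

We may also keep only a set $\mathcal K$ of frequencies. Define
$$G_{\mathcal K}(n)=\sum_{k\in\mathcal K}g_k(n),\qquad v_k=\sum_{n<N}g_k(n)=\sum_{n=N-k}^{N-1}f_{n,n+k}^2,\qquad \delta_n=|\nu_n-\mathbf 1_{n<N}|.$$
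The sum $\sum_{k\ge1}v_k$ is the ground-state variance, and (8) gives
$$\overline V\ \ge\ \sum_{k\in\mathcal K}v_k-\sum_n\delta_n\,|G_{\mathcal K}(n)|. \tag{9}$$

To treat both observables together we use the following notation.

| | $F$ | $m_n$ | $\alpha$ |
|---|---|---|---|
| index | $N$ | $n+1$ | $1/(2\pi^2)$ |
| box | $N-\ell^2/2$ | $\lvert n-\ell^2/2\rvert+N^{1/3}$ | $1/\pi^2$ |

A level is *near* if $|n+\frac12-N|\le F/4$, and *far* otherwise. Near levels have $m_n\asymp N$. Since the particle number is fixed, $E=\sum_n|n+\frac12-N|\,\delta_n$. Together with $0\le\delta_n\le1$, this gives
$$\sum_n\delta_n\le2\sqrt E,\qquad\sum_{n\text{ far}}\delta_n\le\frac{CE}{N},\qquad\sum_n\frac{\delta_n}{\sqrt{m_n}}\le C\sqrt{\frac EN}. \tag{10}$$
The first bound follows by filling the cheapest levels first, and the second is immediate. For the third, apply the first to the near levels. On the far levels, a total weight $q$ contributes at most $C\sqrt q$, the worst case being that it occupies the smallest $m_n$.

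We need four estimates on the matrix elements, which are proved in the Supplemental Material.

**(a)** For all $n$ and $M\ge1$,
$$\sum_{j:\,|j-n|\ge M}f_{nj}^2\le\frac CM+\frac{C}{\sqrt{Mm_n}}.$$

**(b)** Let $1\le M\le m_n$, where $n$ is arbitrary for the index and near for the box. Then
$$|G_{\{k\ge M\}}(n)|\le C\,\frac{1+\ln(m_n/M)}{m_n}\le\frac{C}{\sqrt{Mm_n}}.$$

**(c)** For the box, $|g_k(n)|\le C/\sqrt{Nm_n}$ for all $n$ and $1\le k\le N^{1/3}$.

**(d)** For $1\le K\le K'\le F/4$,
$$\sum_{K\le k\le K'}v_k=\alpha\ln\frac{K'}{K}+O(1),\qquad\sum_{k>F/4}v_k\le C.$$

*The index, lower bounds.* We have $|G_{\{k\ge M\}}(n)|\le C/\sqrt{Mm_n}$ for every $n$, by (b) when $m_n\ge M$ and by (a) otherwise. Take $M=1+E/N$ and $\mathcal K=\{k\ge M\}$. By (10), the last sum in (9) is at most $C\sqrt{E/(NM)}\le C$. If $M\le N/4$, then (d) gives
$$\overline V\ge\frac1{2\pi^2}\ln\frac{N}{M}-C.$$
For larger $M$ we simply use $\overline V\ge0$. This proves the lower bound in (3).

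For (4), keep all frequencies. By (b), $|G_{\mathcal K}(n)|\le C\ln(n+2)/(n+1)$. A hole at level $n$ costs an energy of at least $N-n$, so an eigenstate with $E\le N-r$ has $\delta_n=0$ for $n<r$. By (10), the far levels carry bounded total weight and contribute at most $C\ln r/r$. The near levels contribute at most $C\sqrt N\,\ln N/N$. This proves (4).

*The index at the threshold, $E=N$.* We superpose particle-hole pairs whose holes lie at the bottom of the trap:
$$\Psi=\sum_{n\ge0}w_n|n\rangle,\qquad|n\rangle=c^\dagger_{N+n}c_n\Psi_0.$$
Here $w$ is real, finitely supported and independent of $N$. This is an eigenstate with $E=N$. Its mean index is $N/2$, because $f_{nn}=\frac12$.

Let $t_k=\sin(\pi k/2)/(\pi k)$, with $t_0=\frac12$. By (S2) below, $f_{N+n,N+j}\to t_{j-n}$ as $N\to\infty$, and (a) controls the tails of each row uniformly. Put $Z=\hat N_+-N/2$. The variance in the determinant $|n\rangle$ is the sum of $f_{ij}^2$ over filled $i$ and empty $j$. Hence
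$$\langle n|Z^2|n\rangle-V_N^+\ \to\ \sum_{j\ge0,\,j\ne n}\big(f_{nj}^2+t_{j-n}^2\big)-\sum_{k>n}t_k^2.$$
For $j\ne n$, the anticommutation relations give
$$\langle j|Z^2|n\rangle=2f_{j,N+j}f_{n,N+n}-2f_{nj}f_{N+n,N+j}\ \to\ -2f_{nj}t_{j-n}.$$
Therefore $\operatorname{Var}\hat N_+-V_N^+\to Q(w)/\sum_nw_n^2$, where
$$Q(w)=\sum_{n\ne j}f_{nj}t_{j-n}(w_n-w_j)^2+\sum_nU_nw_n^2,\qquad U_n=\sum_{j\ge0}(f_{nj}-t_{j-n})^2-\sum_{k>n}t_k^2. \tag{11}$$

The potential $U_n$ is attractive at long range. By (S1), its first sum is a Riemann sum in $y=j/n$, and
$$2\pi^2nU_n\ \to\ \int_0^\infty\frac{(y^{\pm1/4}-1)^2}{(y-1)^2}\,dy-1.$$
To justify the limit, note that $|y-1|\le\epsilon$ contributes $O(\epsilon)$ by (S2). The ranges $y\le\epsilon$ and $y\ge1/\epsilon$ contribute $O(\sqrt\epsilon)$ by (S1). The sign depends on the parity of $n$, and the two integrals agree under $y\mapsto1/y$. With $y=u^4$, their common value is
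$$\int_0^\infty\frac{4u^3\,du}{(1+u)^2(1+u^2)^2}\le\int_0^\infty\frac{u^2\,du}{(1+u^2)^2}=\frac\pi4<1.$$
So $U_n\le-c/n$ for all large $n$.

Now take $w_n=\min\{1,(2-n/\Lambda)_+\}$. The second sum in (11) is at most $C-c\ln\Lambda$. In the first sum, by symmetry, we need only consider $n<j$ with $n\le2\Lambda$. By (S1), such a term is at most $C\Lambda^{-7/4}(n+1)^{-1/4}$ if $j\le4\Lambda$, and at most $Cj^{-7/4}(n+1)^{-1/4}$ otherwise. The first sum is thus bounded uniformly in $\Lambda$. Hence $Q(w)<0$ for a large fixed $\Lambda$, which proves (5).

*The index above the threshold.* To gain a logarithm, we empty the bottom of the trap and couple the resulting inner Fermi surface to the outer one. The state is an analogue, in the space of levels, of Fröhlich's sliding density wave [11]. The low-frequency noise of the two surfaces cancels, as it does for the positive- and negative-frequency oscillators of Tsang and Caves [12].

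Fix integers $b\ge0$ and $1\le M\le N/4$. Let $\phi_n$ vanish for $n\le b$ and for $n\ge b+N+M$, and equal $\pi/2$ for $b+M\le n\le b+N$. Interpolate linearly on the two ramps $R=\{b,\dots,b+M\}$ and $R+N$. Then $\phi_{n+N}=\frac\pi2-\phi_n$ for $b\le n<b+N$. For $|z|=1$, let $\Psi_z$ be the Slater determinant of the orthonormal orbitals
$$\sin\phi_n\,\varphi_n+z\cos\phi_n\,\varphi_{n+N},\qquad b\le n<b+N.$$
Expanding gives $\Psi_z=\sum_{q=0}^Mz^q\Phi_q$, where each nonzero $\Phi_q$ is an eigenstate with $E=(b+q)N$. The uniform average of $|\Psi_z\rangle\langle\Psi_z|$ over $z$ is $\rho=\sum_q|\Phi_q\rangle\langle\Phi_q|$. Variance is concave in the state, so one of the normalized $\Phi_q$ has variance at most $\operatorname{Var}_\rho X$.

This last quantity can be computed exactly. The one-body density matrix $\gamma$ of $\Psi_z$ has diagonal $\nu_n=\sin^2\phi_n$. Its only other entries are $\gamma_{n+N,n}=\overline{\gamma_{n,n+N}}=zs_n$ for $n\in R$, where $s_n=\sin\phi_n\cos\phi_n$. The variance in $\Psi_z$ is $\operatorname{tr}f^2\gamma-\operatorname{tr}f\gamma f\gamma$, whose average over $z$ is
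$$\sum_{n,j}f_{nj}^2\,\nu_n(1-\nu_j)-2\sum_{n,j\in R}s_ns_jf_{nj}f_{n+N,j+N}.$$
Use the identity $\nu_n(1-\nu_j)+\nu_j(1-\nu_n)=\sin^2(\phi_n-\phi_j)+2s_ns_j$, and add the variance over $z$ of the mean $\operatorname{tr}f\gamma$. The result is
$$\begin{aligned}\operatorname{Var}_\rho X={}&\sum_{n<j}f_{nj}^2\sin^2(\phi_n-\phi_j)\\&+\sum_{n,j\in R}s_ns_j\big[(f_{nj}-f_{n+N,j+N})^2+2f_{n,j+N}^2\big]+2\Big(\sum_{n\in R}s_nf_{n,n+N}\Big)^2.\end{aligned} \tag{12}$$
Since $\phi$ has slope at most $\pi/(2M)$, estimate (a) also gives, whenever $m_n\ge M$,
$$\sum_jf_{nj}^2\sin^2(\phi_n-\phi_j)\le\frac C{M^2}\sum_{K=1}^MK\sum_{|j-n|\ge K}f_{nj}^2\le\frac CM. \tag{13}$$

For the index choose $b=M$, so that $E\le2MN$. For $n,j\in R$, (S1) and (S2) give
$$|f_{nj}-f_{n+N,j+N}|\le C/M,\qquad f_{n,j+N}^2\le CN^{-2}\sqrt{N/M}.$$
The second line of (12) is therefore bounded. Three kinds of pairs contribute to the first line.

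- Pairs with a level on a ramp contribute $O(1)$, by (13).
- Pairs with $n<M$ and $j>2M$ contribute at most $C\sum_{n<M}(Mm_n)^{-1/2}=O(1)$, by (a).
- Pairs with $n<N+M$ and $j>N+2M$ contribute at most $\sum_{k\ge M}v_k$, evaluated for $N+M$ particles.

By (d), $\operatorname{Var}_\rho\hat N_+\le\frac1{2\pi^2}\ln(N/M)+C$. Given an energy budget $E\ge2N$, take $M=\min\{\lfloor E/(2N)\rfloor,\lfloor N/4\rfloor\}$. For $E<2N$, take the ground state. This completes the proof of (3), both for general states and for eigenstates.

*The box, lower bounds.* To prove (6), keep all frequencies in (9). Use (c) for $k\le N^{1/3}$ and (a) for larger $k$. Since $m_n\ge N^{1/3}$, this gives $|G_{\mathcal K}(n)|\le CN^{-1/3}$ for every $n$. On near levels, (b) improves this to $C\ln N/N$. The first two bounds in (10) now give (6).

For (7), we discard a middle band of frequencies. Put
$$M=N^{1/3}+E/N,\qquad K=\sqrt{N/M}\le N^{1/3},\qquad\mathcal K=\{k<K\}\cup\{k\ge M\}.$$
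We may assume $M\le F/4$, since otherwise (7) is trivial. By (c), the low band contributes at most $CK/\sqrt{Nm_n}=C/\sqrt{Mm_n}$ to $|G_{\mathcal K}(n)|$. For the high band we use (b) on near levels and (a) on far levels. Thus
$$|G_{\mathcal K}(n)|\le\frac{C}{\sqrt{Mm_n}}+\frac CM\,\mathbf 1_{n\text{ far}}.$$
By (10), the last sum in (9) is bounded. By (d), the first sum is
$$\frac1{\pi^2}\ln\frac{KN}{M}+O(1)=\frac3{2\pi^2}\ln\frac NM+O(1),$$
which proves (7).

*The box, examples at high energy.* First displace the ground state by $D$, so that $E=ND^2/2$. At time $t$ the positions are GUE eigenvalues shifted by $D\cos t$. The GUE number variance of any interval is at most $C\ln N$ [5, Theorem 7]. When $|D\cos t|\ge4\sqrt N$, the mean number in the box is exponentially small by (S3), and in a Slater determinant the variance of a count is at most its mean. The remaining times form a fraction $O(\sqrt N/D)$ of the period. Hence
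$$\overline V\le\frac{CN\ln N}{\sqrt E}+o(1).$$
Together with (7), this shows that the minimum of $\overline V$ has order $\ln N$ for $E\le N^{2-\epsilon}$, with $\epsilon>0$ fixed, and is bounded for $E\ge N^2\ln^2N$.

For an eigenstate, use (12) with $b=\lceil N^{5/3}\rceil$ and $M=\lfloor N/4\rfloor$. At most $2N$ levels have $\phi_n\ne0$, so the first line is bounded by (13). On these levels the angle $\theta_n$ in (S5) has derivative $O(\ell n^{-3/2})=O(N^{-2})$. For $n,j\in R$, (S5) then shows that both $|f_{nj}-f_{n+N,j+N}|$ and $|f_{n,j+N}|$ are $O(1/N)$, so the second line is bounded too. We obtain an eigenstate with $E\le2N^{8/3}$ and $\operatorname{Var}\hat N_L\le C$. By (S5), the box still holds of order $N^{2/3}$ fermions.

In conclusion, the variance $V_N(L)$ studied in [1] is, up to $o(1)$, the smallest time-averaged variance of any state with $E=o(N^{4/3})$. For the index we have determined the optimum at every energy up to a constant. Its GUE value is first beaten by a fixed amount, among eigenstates, at the Fermi energy. For the box the answer is incomplete: the GUE value ceases to be optimal somewhere between $E\asymp N^{4/3}$ and $E\asymp N^2$, and we have not located that point. Our results concern noninteracting fermions, that is $\beta=2$. The trapped Calogero gas, which realizes other values of $\beta$ [3], also has an equally spaced spectrum, and it is natural to ask whether (3) extends to it.

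## Supplemental Material

*Matrix elements for the index.* The Schrödinger equation gives the Wronskian identity
$$(\varphi_n'\varphi_j-\varphi_n\varphi_j')'=2(j-n)\varphi_n\varphi_j.$$
For $f=\mathbf 1_{x>0}$ we have $f_{nn}=\frac12$, and $f_{nj}=0$ for every other even $j-n$. For even $n$ and odd $j$,
$$f_{nj}=\frac{\varphi_n(0)\varphi_j'(0)}{2(j-n)},\qquad\varphi_{2i}(0)=\frac{(-1)^i}{\pi^{1/4}2^i}\binom{2i}{i}^{1/2},\qquad\varphi_j'(0)=\sqrt{2j}\,\varphi_{j-1}(0).$$
Stirling's formula then yields, for these parities,
$$f_{nj}=t_{j-n}\Big(\frac{m_j}{m_n}\Big)^{1/4}\Big[1+O\Big(\frac1{\min(m_n,m_j)}\Big)\Big]. \tag{S1}$$
In particular, for all parities,
$$f_{nj}=t_{j-n}+O(1/m_n)\qquad\text{if }\ \tfrac13\le m_j/m_n\le3. \tag{S2}$$

*Matrix elements for the box.* Now $f_{nj}=0$ for odd $j-n$. For even $j-n\ne0$,
$$f_{nj}=\frac{(\varphi_n'\varphi_j-\varphi_n\varphi_j')(\ell)}{j-n}.$$
We use the Askey–Wainger bounds [13]. With $d_n(x)=|2n+1-x^2|+(2n+1)^{1/3}$, they state that
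$$|\varphi_n(x)|\le C\,d_n(x)^{-1/4}\ \text{ for all }x,\qquad|\varphi_n(x)|\le Ce^{-cx^2}\ \text{ for }x^2\ge4n+2. \tag{S3}$$
Here $d_n(\ell)\asymp m_n$, and $d_n$ stays comparable to $m_n$ on an interval of length $\lambda=cm_n^{-1/2}$ around $\ell$. On any interval of length $\lambda$,
$$\sup|u'|\le2\lambda^{-1}\sup|u|+\lambda\sup|u''|.$$
With the Schrödinger equation, this gives $|\varphi_n'(\ell)|\le Cm_n^{1/4}$. Therefore
$$f_{nj}^2\le\frac{C}{(j-n)^2}\Big(\sqrt{\frac{m_j}{m_n}}+\sqrt{\frac{m_n}{m_j}}\Big),\qquad j\ne n. \tag{S4}$$
By (S1), this bound holds for the index as well.

We also use the Plancherel–Rotach formula [14]. Put
$$p_n=\sqrt{2n+1-x^2},\qquad\theta_n=\arccos\frac{x}{\sqrt{2n+1}},\qquad S_n=\frac{2n+1}{4}(2\theta_n-\sin2\theta_n)-\frac\pi4.$$
Uniformly for $x^2\le(1-c)(2n+1)$,
$$\varphi_n(x)=\sqrt{\frac{2}{\pi p_n}}\,\big[\cos S_n+O(1/n)\big].$$
The leading term solves $u''+p_n^2u=O(n^{-5/4})$. Applying the interpolation inequality to the remainder, with $\lambda=n^{-1/2}$, gives $\varphi_n'(x)=\sqrt{2p_n/\pi}\,[\sin S_n+O(1/n)]$.

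From now on take $x=\ell$. If $n$ and $j$ lie in this range and $\frac13\le j/n\le3$, then for even $j-n\ne0$,
$$f_{nj}=-\frac2\pi\,\frac{\sin(S_j-S_n)}{j-n}+O(1/n),\qquad f_{nn}=1-\frac{2\theta_n}{\pi}+O(1/n). \tag{S5}$$
The diagonal formula follows by integrating $\varphi_n^2$, with one integration by parts for the oscillating term. For real $n$ we have $dS_n/dn=\theta_n$. Also $d\theta_n/dn=\ell/[(2n+1)p_n]$, which is positive and decreasing. On the range $|n+\frac12-N|\le F/2$, this derivative is $O(1/N)$ and $c\le\theta_n\le\frac\pi2-c$.

Finally we use the Kusmin–Landau inequality [15]. If $\psi'$ is monotone on an interval and $c\le\psi'\le2\pi-c$ there, then the sum of $e^{i\psi(r)}$ over the integers $r$ of that interval is $O(1/c)$.

*Proof of (a).* Use (S4). Since $m_j\le m_n+|j-n|$, the first square root contributes at most $C/M+C/\sqrt{Mm_n}$. The second is bounded unless $m_j\le m_n/2$, in which case $|j-n|\ge m_n/2$. Over those $j$ we have $\sum_j\sqrt{m_n/m_j}\le Cm_n$. Their contribution is therefore at most $Cm_n/\max(M,m_n)^2\le C/M$.

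*Proof of (b).* For the index, (S2) gives $|g_k(n)|\le C/(km_n)$ for $k\le n/2$. By (a), the terms with $k>n/2$ contribute $O(1/m_n)$. Summing over $k\ge M$ proves the claim.

For the box, the terms with $k>F/4$ contribute $O(1/N)$ by (a), and odd $k$ contribute nothing. For even $k\le F/4$, (S5) gives
$$g_k(n)=\frac4{\pi^2}\,\frac{\sin\sigma_k\,\sin\eta_k}{k^2}+O\Big(\frac1{kN}\Big),$$
where $\sigma_k=S_{n+k}-S_{n-k}$ and $\eta_k=S_{n+k}+S_{n-k}-2S_n$. The phase $r\mapsto\sigma_{2r}$ has derivative $2(\theta_{n+2r}+\theta_{n-2r})$. This is monotone because $\theta$ is concave, and it lies in $[c,2\pi-c]$. So the partial sums of $\sin\sigma_k$ over even $k$ are bounded.

Moreover, $|\eta_k|\le Ck^2/N$ and $|d\eta_k/dk|\le Ck/N$. The factor $k^{-2}\sin\eta_k$ is thus $O(1/N)$, with derivative $O(1/(kN))$. Summation by parts over $M\le k\le F/4$ proves (b).

*Proof of (c).* If $n<\ell^2/6$, then (S3) gives
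$$\sum_k|g_k(n)|\le f_{nn}(1-f_{nn})\le Ce^{-cN}.$$
Otherwise take $k$ even. The commutator of $f$ with the lowering operator $(x+\partial_x)/\sqrt2$ gives
$$\sqrt{i+1}\,f_{i+1,i+k+1}-\sqrt{i+k+1}\,f_{i,i+k}=-\sqrt2\,\varphi_i(\ell)\,\varphi_{i+k+1}(\ell).$$
For $n-k\le i\le n$ and $k\le N^{1/3}$, all the levels involved are comparable to $n\ge cN$, and their values of $m$ are comparable to $m_n\le Cn$. By (S3) and (S4), $|f_{i,i+k}|\le C/k$ and
$$|f_{i+1,i+k+1}-f_{i,i+k}|\le\frac Cn+\frac{C}{\sqrt{nm_n}}\le\frac{C}{\sqrt{Nm_n}}.$$
Summing $k$ such steps gives $|f_{n,n+k}-f_{n-k,n}|\le Ck/\sqrt{Nm_n}$. Multiplying by $|f_{n,n+k}+f_{n-k,n}|\le C/k$ proves (c).

*Proof of (d).* By (a),
$$\sum_{k>F/4}v_k\le C\sum_{n<N}\big[N^{-1}+(Nm_n)^{-1/2}\big]\le C.$$
Now let $k\le F/4$. For the index, (S2) gives $v_k=kt_k^2+O(1/N)$. Since $kt_k^2$ equals $1/(\pi^2k)$ for odd $k$ and vanishes for even $k$, the claim follows.

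For the box, $v_k=0$ for odd $k$, while for even $k$ (S5) gives
$$v_k=\frac2{\pi^2k}-\frac2{\pi^2k^2}\sum_{n=N-k}^{N-1}\cos2(S_{n+k}-S_n)+O(1/N).$$
In the oscillating part, sum over $k$ at fixed $n$. The phase $r\mapsto2S_{n+2r}$ has monotone derivative $4\theta_{n+2r}\in[c,2\pi-c]$. Kusmin–Landau and summation by parts bound this sum by $C/(N-n)^2$, which is summable over $n<N$. The first term, summed over even $k$, gives $\pi^{-2}\ln(K'/K)+O(1)$. This proves (d).
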